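# Motion Planning for Linear Systems among Disjoint Convex Obstacles: Undecidable with One Unconstrained Input, Independent of the Obstacles with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the paths sought by planners based on control Lyapunov functions (CLFs) and control barrier functions (CBFs) exist. We study controllable linear systems with unconstrained inputs, in a compact convex workspace whose interior contains finitely many pairwise disjoint compact convex obstacles. When general smooth CLFs are allowed, a CLF-CBF compatible path to an equilibrium exists exactly when a collision-free trajectory does. With two or more inputs, two free states can be joined among the obstacles if and only if they can be joined without them. With one input, existence is undecidable. This holds for every controllable single-input system with rational coefficients and dimension at least 58, including a chain of integrators, with a fixed workspace, a fixed nonequilibrium initial state and rational polytopic obstacles.

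## I. Introduction

Sampling-based motion planners come with a conditional guarantee: if a path of the right kind exists, they eventually find one. The algorithm C-CLF-CBF-RRT of Mestres, Nieto-Granda and Cortés [1] is an example. It searches for *compatible paths*, whose edges are certified by a CLF together with the CBFs of the obstacles. Its main application is to linear systems with unconstrained inputs and convex obstacles in the state space. The guarantee does not say whether compatibility excludes solvable problems, which problems are solvable, or when an unsuccessful search can stop. This work addresses these three questions and finds that the answers to the last two depend sharply on the number of inputs.

### Literature Review

Without dynamics, motion planning among semialgebraic obstacles is PSPACE-hard [2] but decidable [3], [4]. With dynamics, exact algorithms are known in special cases [5], [6], and approximation algorithms exist once a safety margin is prescribed [7]. Guarantees for sampling-based planners likewise assume a solution with given clearance [8], [9], or a compatible path with suitable neighborhoods [1, Proposition VI.4].

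Undecidability is known for systems with piecewise constant derivatives [10], for hybrid automata with open conditions [11], and for mechanisms with friction [12]. In these models the switching that performs the computation is part of the dynamics. For linear systems in discrete time, reachability is undecidable when the input set is a finite union of affine subspaces [13]. In continuous time, [14] gives conditional decidability and hardness results for bounded inputs without obstacles. We know of no earlier undecidability result for a controllable continuous-time linear system with a free input and disjoint convex obstacles. Such a system can overwrite its whole state in arbitrarily short time, and there are gaps between all the obstacles.

Converse theorems relating safe stabilization to CLFs and CBFs appear in [15], [16]. Our proofs also use classical ideas: transversal patching of feedbacks [17], convex integration [18], chains of invariant ellipsoids [19], Euler splines [20], and the use of a nonnegative polynomial to locate the support of a positive measure [21].

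### Statement of Contributions

We consider controllable linear systems with unconstrained inputs, and pairwise disjoint compact convex obstacles in the interior of a compact convex workspace. Our contributions are the following.

(i) A compatible path to an equilibrium exists if and only if a collision-free trajectory does. One edge suffices if the CLF can be any smooth function (Proposition IV.1).

(ii) With at least two inputs, the obstacles affect neither which free states can be joined nor the time needed to join them (Theorem V.1). Between equilibria, and for rational polytopic data, a compatible path with quadratic CLFs can always be computed in polynomial time (Proposition V.2).

(iii) With one input, in each dimension $n\ge58$, the existence of a trajectory or of a compatible path is undecidable (Theorem VI.1). This is our main result. It rules out any computable bound on the running time of a planner on solvable instances (Corollary VI.7).

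The initial state in (iii) is not an equilibrium, and we have not optimized the dimension. We also do not impose two standing hypotheses of [1], namely that each obstacle function is a valid CBF on the whole complement of its obstacle and has relative degree one. The obstacles in (iii) do not satisfy them.

### Notation

We write $\|\cdot\|$ for the Euclidean norm of a state, $|\cdot|$ for the maximum norm of a vector, and $\operatorname{Cl}$ for closure. A polyhedron is rational if it is given by finitely many linear inequalities with rational coefficients, and open if these are strict. A polytope is a compact polyhedron. Smooth means $C^\infty$.

## II. Preliminaries

### A. Control Lyapunov and Control Barrier Functions

Consider the system

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $(A,B)$ is controllable and $B$ has rank $m$. A *trajectory* is a solution with piecewise continuous input. A state $q$ is an *equilibrium* if $Aq\in\operatorname{Im}B$. By controllability and linearity, a small deviation from a trajectory can be removed in any prescribed time, with the deviation staying proportionally small. We call this a *small correction*.

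Let $V$ be a $C^1$ function that is positive definite with respect to $q$. It is a CLF on an open set if there is a continuous $W$, positive definite with respect to $q$, such that each $x$ in the set admits an input with

$$\nabla V(x)^\top(Ax+Bu)\le -W(x). \tag{2}$$

For an obstacle $\{h\le0\}$, where $h=\max_j h_j$ is a maximum of finitely many $C^1$ functions, the CBF constraint with gain $\alpha>0$ is

$$\nabla h_j(x)^\top(Ax+Bu)\ge-\alpha h(x)\quad\text{for all $j$ with } h_j(x)=h(x). \tag{3}$$

**Theorem II.1** *(Converse Lyapunov Theorem [22], [23]):* Let $q$ be an asymptotically stable equilibrium of a smooth vector field on an open set $\mathcal F$. Let $\mathcal D$ be the open set of points whose solutions stay in $\mathcal F$ and converge to $q$. Then there is a smooth $V:\mathcal D\to[0,\infty)$ that vanishes only at $q$, has compact sublevel sets, and has negative derivative along the vector field on $\mathcal D\setminus\{q\}$.

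### B. Two-Counter Machines

A two-counter machine has two counters with values in the nonnegative integers, and instructions numbered $1,\dots,Q$, with $Q\ge2$. Each instruction does one of the following:

- it increments a counter and jumps to a given instruction;
- it jumps to one instruction if a given counter is zero, and otherwise decrements that counter and jumps to another;
- it halts.

It is undecidable whether a machine started at instruction 1 with both counters zero halts [24].

## III. Problem Statement

Let $\mathcal R\subset\mathbb R^n$ be compact and convex, with nonempty interior $\Omega$. The obstacles $\mathcal O_l=\{h_l\le0\}$, $l=1,\dots,M$, are pairwise disjoint compact convex subsets of $\Omega$, with $h_l$ as in (3). The free space is the open set $\mathcal F=\Omega\setminus\bigcup_l\mathcal O_l$. A trajectory is *collision-free* if it stays in $\mathcal F$. We are given $x_{\rm init}\in\mathcal F$ and an equilibrium $x_{\rm goal}\in\mathcal F$.

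**Definition III.1** *(Compatible Path):* A sequence $q_1=x_{\rm init},q_2,\dots,q_J=x_{\rm goal}$ in $\mathcal F$ is a compatible path if, for each $i<J$, there are functions $V_i,W_i$ on $\mathbb R^n$ that are positive definite with respect to $q_{i+1}$, a gain $\alpha_i>0$ and a locally Lipschitz controller $k_i$ such that:

(i) $\Gamma_i=\{V_i\le V_i(q_i)\}$ is a compact subset of $\Omega$, and $V_i$ is a CLF on a neighborhood of it;

(ii) $u=k_i(x)$ satisfies (2), and (3) for every obstacle, at all $x\in\Gamma_i\cap\operatorname{Cl}(\mathcal F)$.

This adapts [1, Definition V.1]. It includes the Lipschitz controller and linear gains used in [1], and adds $\Gamma_i\subset\Omega$ to keep the state in the workspace. We take the goal to be a point, but Theorem VI.1 also covers a goal ball. Our aim is to determine when a compatible path exists.

## IV. Compatible Paths and Collision-Free Trajectories

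We first show that compatibility excludes no solvable problem.

**Proposition IV.1** *(Compatibility Entails No Loss):* The following are equivalent:

(i) there is a compatible path;

(ii) there is a collision-free trajectory from $x_{\rm init}$ to $x_{\rm goal}$;

(iii) the pair $x_{\rm init},x_{\rm goal}$ is a compatible path, with a smooth CLF and a smooth controller.

*Proof.* Clearly (iii) implies (i). Assume (i) and apply $k_i$ from $q_i$. By (2) and (3), the solution stays in $\Gamma_i$, satisfies $h_l(x(t))\ge e^{-\alpha_it}h_l(q_i)>0$, and converges to $q_{i+1}$. Hence $q_{i+1}$ is an equilibrium, and a small correction reaches it in finite time within $\mathcal F$. Concatenation gives (ii).

Assume (ii). Call a state *good* if some smooth controller makes $x_{\rm goal}$ asymptotically stable and drives the state to $x_{\rm goal}$ within $\mathcal F$. States near $x_{\rm goal}$ are good. By approximation, $x_{\rm init}$ can be steered to one of them within $\mathcal F$ by a piecewise constant input. To prove that $x_{\rm init}$ is good, it therefore suffices to show that $x'$ is good whenever a constant input $\bar u$ steers it to a good state $x$ along an arc $\gamma\subset\mathcal F$.

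Let $k$ be a controller for $x$, and take $\mathcal D$ and $V$ from Theorem II.1. We may assume $x'\notin\mathcal D$. By Sard's theorem there is a regular value $c>V(x)$ of $V\circ\gamma$. Let $t_1>0$ be the first time that $\gamma$ meets the compact set $\{V\le c\}$. On a small ball around $\gamma(t_1)$, both $\bar u$ and $k$ decrease $V$ at a rate bounded away from zero, and both give bounded speed. For $t_0<t_1$ close enough to $t_1$, every convex combination of the two therefore takes $\gamma(t_0)$ to $\{V\le c\}$ without leaving the ball.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $1$ on $\gamma([0,t_0])$ and to $0$ on $\{V\le c\}$. The controller $\chi\bar u+(1-\chi)k$ shows that $x'$ is good.

Finally, apply Theorem II.1 to a controller for $x_{\rm init}$. The set $\Gamma=\{V\le V(x_{\rm init})\}$ is a compact subset of $\mathcal F$, so the $h_l$ have a positive lower bound on it. Thus (3) holds on $\Gamma$ for large $\alpha$, and (2) holds with $W=-\dot V$. Saturating $V$ smoothly above the level $V(x_{\rm init})+1$ extends it to $\mathbb R^n$, and $W$ extends from a neighborhood of $\Gamma$. This gives (iii). ∎

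## V. Systems with Two or More Inputs

An unconstrained input moves the state arbitrarily fast along $\operatorname{Im}B$. If this subspace has dimension at least two, convex obstacles cannot block that motion.

**Theorem V.1** *(Reachability Does Not Depend on the Obstacles):* In the setting of Section III, let $m\ge2$. If two points of $\mathcal F$ are joined in time $T>0$ by a trajectory in $\Omega$, then they are joined in time $T$ by a collision-free trajectory. In particular, a compatible path exists if and only if $x_{\rm init}$ can be steered to $x_{\rm goal}$ within $\Omega$.

*Proof.* Choose coordinates $x=(y,z)$ with $z\in\mathbb R^m$ and $\operatorname{Im}B=\{y=0\}$. Then $\dot y=A_1y+A_2z$, and every continuous, piecewise $C^1$ function $z(\cdot)$ is produced by some input. Let $\Omega_y$ and $\mathcal F_y$ be the slices of $\Omega$ and $\mathcal F$ at $y$.

The open set $\mathcal F_y$ is connected. Indeed, given two of its points, inflate the slices of the obstacles slightly, keeping them disjoint, inside $\Omega_y$ and away from the two points. Follow the segment between the points and detour along the boundary of each inflated slice it meets. These boundaries are path connected because $m\ge2$.

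Moreover, each $z\in\Omega_y$ is interior to the convex hull of finitely many points of $\mathcal F_y$. To find them, move from $z$ in both directions along each coordinate axis until close to $\partial\Omega_y$.

Let $(y(t),z(t))$ be the given trajectory. Choose $0<T'<T$ such that it lies in $\mathcal F$ on $[T',T]$. By the two observations and compactness, there are times $0=t_0<\dots<t_I=T'$ and connected finite unions of segments $\mathcal K_i$ with

$$\mathcal K_i\subset\mathcal F_{y(t)},\qquad z(t)\in\operatorname{conv}\mathcal K_i\qquad\text{for }t\in[t_{i-1},t_i].$$

Set $\mathcal K_0=\{z(0)\}$ and $\mathcal K_{I+1}=\{z(T')\}$. Join $\mathcal K_i$ to $\mathcal K_{i+1}$ by a polygonal path in $\mathcal F_{y(t_i)}$. This path also lies in $\mathcal F_{y(t)}$ for $t$ near $t_i$.

Divide each $[t_{i-1},t_i]$ into $\nu$ equal pieces. On each piece, write the initial value of $z$ as a convex combination of the vertices of $\mathcal K_i$. Let $z_\nu$ rest at those vertices for the corresponding fractions of the piece. Replace the jumps by fast motions along the sets $\mathcal K_i$ and the joining paths, with total duration at most $1/\nu$.

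Then $z_\nu$ agrees with $z$ at $0$ and $T'$. For large $\nu$, the points $(y(t),z_\nu(t))$ lie in a compact subset of $\mathcal F$ independent of $\nu$. Also $\int_0^t(z_\nu-z)\to0$ uniformly in $t$. Integration by parts in the variation of constants formula shows that the corresponding solutions $y_\nu$ converge uniformly to $y$. Hence $(y_\nu,z_\nu)$ is collision-free for large $\nu$, and a small correction on $[T',T]$ restores the endpoint. The last claim follows from Proposition IV.1. ∎

Between equilibria, the quadratic CLFs used in [1] suffice and sampling is unnecessary.

**Proposition V.2** *(Rest-to-Rest Planning in Polynomial Time):* Let $m\ge2$, let $A,B$ be rational, and let $\mathcal R$ and the obstacles be rational polytopes. If $x_{\rm init},x_{\rm goal}\in\mathcal F$ are rational equilibria, then a compatible path with quadratic CLFs exists. It can be computed in time polynomial in the bit size of the data.

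*Proof.* The equilibria form a subspace of dimension $m$. Choose a rational plane in it containing both endpoints. Relax all obstacle inequalities by a positive rational of polynomial bit size, keeping the enlarged polytopes disjoint, inside $\Omega$ and away from the endpoints. Follow the segment between the endpoints, detouring within the plane along the boundaries of the enlarged polytopes. This gives a rational polygonal path with polynomially many links. Its distance to $\partial\mathcal F$ is at least a rational $r>0$ of polynomial bit size.

On each link, place waypoints by halving the distance to the end of the link until it is below $r/2$, and then place one at the end. There are polynomially many waypoints. For consecutive ones $q,q'$, the segment from $q$ to $2q'-q$ is at distance at least $r/2$ from $\partial\mathcal F$.

Translate $q'$ and its equilibrium input to zero. Since $Aq\in\operatorname{Im}B$, pole placement on $\mathbb R^n/\mathbb Rq$ gives a matrix $F$ such that $A+BF$ annihilates $q$ and is Hurwitz on the quotient. Let $\ell$ be its left null vector with $\ell q=1$. Controllability gives $e\in\mathbb R^m$ with $\ell Be=1$. Set $s=\ell x$, $\zeta=x-sq$ and $u=Fx-\epsilon se$. Then

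$$\dot s=-\epsilon s,\qquad \dot\zeta=(A+BF)\zeta-\epsilon s(Be-q).$$

Take a quadratic form $Z\ge\|\zeta\|^2$ on $\ker\ell$ whose derivative along $A+BF$ is at most $-\|\zeta\|^2$. Put $\Lambda=16/r^2$ and $V=s^2+\Lambda Z(\zeta)$. For a constant $c$ independent of $\epsilon$,

$$\dot V\le-2\epsilon s^2-\Lambda\|\zeta\|^2+c\Lambda\epsilon|s|\,\|\zeta\|.$$

The right side is negative definite if $\epsilon>0$ and $c^2\Lambda\epsilon<8$. The set $\{V\le V(q)=1\}$ lies within $r/4$ of the segment $[-q,q]$, hence in $\mathcal F$. So (3) holds on it for large $\alpha$. All the quantities involved come from rational linear algebra and have polynomial bit size. ∎

## VI. Systems with a Single Input

**Theorem VI.1** *(Undecidability):* Let $(A,B)$ be controllable and rational, with $m=1$ and $n\ge58$. There are a rational polytope $\mathcal R$, a rational point $x_{\rm init}\in\Omega$ and a ball $\mathcal X_{\rm goal}\subset\Omega$ centered at $x_{\rm goal}=0$ with the following property. From any two-counter machine one can compute finitely many pairwise disjoint rational polytopes in $\Omega$, missing $x_{\rm init}$ and $\mathcal X_{\rm goal}$, such that with these obstacles:

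(i) if the machine halts, a collision-free trajectory and a compatible path join $x_{\rm init}$ to the origin;

(ii) if it does not halt, no collision-free trajectory from $x_{\rm init}$ reaches $\mathcal X_{\rm goal}$, and no compatible path exists.

The obstacles force the robot to run laps, and the workspace bounds one of its coordinates by $\pm1$. Relative to the lap that uses these extreme values, deviations have a fixed sign on each half lap. This sign lets linear inequalities certify that some data were left almost unchanged while other data were written. Stacks of thin polytopes check the inequalities twice per lap, and let the robot leave only after the machine halts.

After a rational change of coordinates and a feedback, neither of which affects the statement, the system is the chain of integrators

$$\dot x_0=u,\qquad \dot x_j=x_{j-1}\quad(1\le j\le N),\qquad N=n-1\ge57.$$

Write $z=x_0$, $w=x_1$, $\bar x=(x_2,\dots,x_N)$ and $d=1-z$. In these coordinates we take $\mathcal X_{\rm goal}$ of radius $1/10$. A constant is *absolute* if it depends only on $N$.

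### A. Deviation from an Extremal Lap

For a real polynomial $p(\tau)$, define

$$\mathsf Ep=\frac12\int_{\mathbb R}p(\mathrm i\omega)\operatorname{sech}(\pi\omega/2)\,\mathrm d\omega .$$

The density in this integral has Fourier transform $\operatorname{sech}$. Hence $\sum_j\mathsf E[\tau^j]t^j/j!=\operatorname{sech}t$. The numbers $\mathsf E[\tau^j]$ are therefore rational, with $\mathsf E1=1$, $\mathsf E\tau=0$ and $\mathsf E[\tau^2]=-1$. The identity $(e^t+e^{-t})\operatorname{sech}t=2$ gives

$$\mathsf E[p(\cdot+1)]+\mathsf E[p(\cdot-1)]=2p(0). \tag{4}$$

Let $\Xi$ be the space of linear functionals on polynomials of degree less than $N$ that vanish on constants. Give it the norm $\|\xi\|=\max_j|\xi[\tau^j/j!]|$. To a state $x$ we associate $\xi=\xi(x)$, defined by

$$\xi[p]=\sum_{j=1}^Nx_j\,p^{(j-1)}(-w)+\hat p(-w)-\mathsf E\hat p, \tag{5}$$

where $\hat p$ is any antiderivative of $p$. Note that $\xi[1]=x_1-w=0$. The curve $\xi=0$, $z=1$, $|w|\le1$ and its negative form the extremal lap, which is a periodic Euler spline. Define $S:\Xi\to\Xi$ by $(S\xi)[p]=-\xi[p(\cdot+2)]$.

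**Lemma VI.2** *(Dynamics of the Deviation):*

(i) For fixed $w$, the map $\bar x\mapsto\xi$ is an affine bijection. It is rational if $w$ is.

(ii) Along every trajectory,

$$\frac{\mathrm d}{\mathrm dt}\xi[p]=d\,\big(\xi[p']+\mathsf Ep-p(-w)\big). \tag{6}$$

(iii) If $x$ has $w=1$, then $\xi(-x)=S\xi(x)$.

*Proof.* For $j\ge2$, the value $\xi[\tau^{j-1}/(j-1)!]$ equals $x_j$ plus terms in $x_1,\dots,x_{j-1}$. This gives (i).

Differentiate (5), using $\dot w=z$ and $p^{(N)}=0$. The two terms $zp(-w)$ cancel, leaving $(1-z)\sum_jx_jp^{(j)}(-w)$. By (5) applied to $p'$, this is (6).

If $w=1$, then

$$\xi(-x)[p]+\xi(x)[p(\cdot+2)]=2\hat p(1)-\mathsf E\hat p-\mathsf E[\hat p(\cdot+2)].$$

This vanishes by (4) applied to $\hat p(\cdot+1)$, which proves (iii). ∎

### B. Writing and Storing Data

Let $\tau_i=i/10$ for $1\le i\le8$, and $\nu_i=2+(2i+1)/20$ for $1\le i\le7$. Set

$$P(\tau)=(\tau^2-1)^2\prod_{i=1}^8(\tau^2-\tau_i^2)^2\prod_{i=1}^7(\nu_i^2-\tau^2),$$

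$$\mathcal V=\{P\gamma:\ \deg\gamma\le6,\ \mathsf E[P\gamma]=0\}.$$

The polynomial $P$ has degree 50, so elements of $\mathcal V$ have degree less than $N$. It is nonnegative on $[-2,2]$ and positive on the imaginary axis. Consequently $\mathsf EP>0$, the space $\mathcal V$ has dimension 6, and $\kappa=-\mathsf E[\tau^2P]/\mathsf EP$ is a positive rational.

Put $p_0=(\tau^2+\kappa)P\in\mathcal V$. Complete it to a rational basis $p_0,\dots,p_5$ of $\mathcal V$, scaled so that

$$|p_j|\le p_0\quad\text{on }[-2,2]. \tag{7}$$

The *registers* of $\xi$ are

$$\operatorname{reg}\xi=(b,g,v),\qquad b=\xi[p_0],\quad g=\xi[p_1],\quad v=(\xi[p_2],\dots,\xi[p_5])\in\mathbb R^4.$$

The vector $v$ will hold a configuration of the machine, at the scale $\sigma:=v_1$. The number $g$ is a tolerance, and $b$ limits how much the registers can be altered.

Define $\lambda_i\in\Xi$ by $\lambda_i[p]=\mathsf Ep-p(\tau_i)$. By (6), this is the first-order effect of a short pulse in $d$ at $w=-\tau_i$. Such pulses preserve the current registers and can set those of the next half lap arbitrarily.

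**Lemma VI.3** *(Writing):* There is an absolute integer $C_{\rm w}\ge1$ with the following property. For all $\xi\in\Xi$ and $r\in\mathbb R^6$, there are $a_1,\dots,a_8\ge0$ such that $\xi^+=\xi+\sum_ia_i\lambda_i$ satisfies

$$\operatorname{reg}\xi^+=\operatorname{reg}\xi,\qquad \operatorname{reg}S\xi^+=r,\qquad \|\xi^+\|,\ \|S\xi^+\|\le C_{\rm w}(\|\xi\|+|r|).$$

*Proof.* Every $p\in\mathcal V$ has $\mathsf Ep=p(1)=p(\tau_i)=0$. Thus $\lambda_i[p]=0$ and, by (4), $(S\lambda_i)[p]=p(\tau_i+2)$.

We claim that the convex cone generated by the vectors $\operatorname{reg}S\lambda_i$ is $\mathbb R^6$. Otherwise, separation gives a nonzero $p=P\gamma\in\mathcal V$ with $p(\tau_i+2)\ge0$ for all $i$. Since $P(\tau_i+2)$ has sign $(-1)^{i-1}$, we get $(-1)^{i-1}\gamma(\tau_i+2)\ge0$. The divided difference of $\gamma$ at these eight points is zero, and all its terms have the same sign. So $\gamma$ has eight zeros and vanishes identically, a contradiction.

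Express each signed coordinate vector of $\mathbb R^6$ as a nonnegative combination of the generators. This represents $r-\operatorname{reg}S\xi$ with nonnegative coefficients bounded by an absolute multiple of its norm. ∎

Given parameters $K\ge1$ and $\varepsilon>0$, call $\xi$ *intact* if

$$b>0,\qquad \|\xi\|<K|\sigma|,\qquad |\sigma|<\varepsilon .$$

The next result holds for every input, however it is chosen.

**Lemma VI.4** *(Storage):* There is an absolute integer $C_{\rm s}\ge12$ such that the following holds with $H=C_{\rm s}K^2$ and any $\varepsilon\le1/H$. Consider a trajectory on $[0,t]$ with

$$|z|\le1,\qquad |w|\le2,\qquad \int_0^td\,\max\{w,0\}\le\frac16.$$

Suppose that $\|\xi(0)\|\le K|\sigma(0)|\le K\varepsilon$, that $0\le b(0)\le|\sigma(0)|$, and that $\xi(t)$ is intact. Then

$$|\operatorname{reg}\xi(t)-\operatorname{reg}\xi(0)|\le b(0)+H\sigma(0)^2 .$$

*Proof.* Put $\varrho=\|\xi(0)\|+\|\xi(t)\|\le2K\varepsilon$, and note that $K\varepsilon\le1/12$ and $d\ge0$. Equation (6) gives

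$$\frac{\mathrm d}{\mathrm dt}\xi[\tau]=d\,w,\qquad \frac{\mathrm d}{\mathrm dt}\xi[\tau^2]=d\,(2\xi[\tau]-1-w^2).$$

The first identity yields $\xi[\tau]\le1/12+1/6=1/4$ throughout. The second derivative is then at most $-d/2$, so $\int_0^td\le4\varrho$. Grönwall's inequality applied to (6) bounds $\|\xi\|$ on $[0,t]$ by an absolute multiple of $\varrho$. Hence, for an absolute integer $C\ge1$,

$$\Big|\xi(t)[p_j]-\xi(0)[p_j]+\int_0^td\,p_j(-w)\Big|\le C\varrho^2,\qquad 0\le j\le5.$$

For $j=0$, the condition $b(t)>0$ gives $\int_0^td\,p_0(-w)\le b(0)+C\varrho^2$. By (7), every register therefore changes by at most $b(0)+2C\varrho^2$.

In particular, $|\sigma(t)|\le2|\sigma(0)|+2C\varrho^2$. Take $C_{\rm s}=72C$. Then

$$\varrho\le3K|\sigma(0)|+2CK\varrho^2\le3K|\sigma(0)|+\varrho/2.$$

Thus $\varrho\le6K|\sigma(0)|$, and $2C\varrho^2\le H\sigma(0)^2$. ∎

### C. The Workspace and the Screens

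For positive integers $\beta_2,\dots,\beta_N$, let

$$\mathcal R=\{|z|\le1,\ |4w-z|\le7,\ |x_j|\le\beta_j\text{ for }j\ge2\},\qquad \mathcal B=\{\bar x:|x_j|\le\beta_j-1\}.$$

In $\mathcal R$ we have $|w|\le2$ and $\dot w\ge4w-7$. Therefore

$$\text{a trajectory in $\mathcal R$ that attains $w>7/4$ cannot later reach $\mathcal X_{\rm goal}$.} \tag{8}$$

The obstacles will lie over $\mathcal B$. The first part of the next result prevents the robot from passing around their sides.

**Lemma VI.5** *(Choice of the Workspace):* The $\beta_j$ can be chosen as absolute constants so that the following hold.

(i) Suppose a trajectory in $\mathcal R$ starts with $w=-1$ and $\|\xi\|\le1$, has $w\le-1$ on $[0,\ell]$, and ends in $\mathcal X_{\rm goal}$. Then $\bar x(t)\in\mathcal B$ at all of its times $t\le\ell+5$.

(ii) Every state with $|w|\le2$ and $\|\xi\|\le1$ has $\bar x\in\mathcal B$. If moreover $z=0$ and $|w|<1/2$, it can be steered to the origin while keeping $|z|,|w|<1/2$ and $\bar x\in\mathcal B$.

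*Proof.* The states in (ii) have $|\bar x|\le C_0$ for an absolute $C_0$. To steer one to the origin, first bring $(z,w)$ to zero in a fixed time with $|z|,|w|<1/2$. Under zero input, $x_N$ would then be a polynomial $\pi(t)$ of degree at most $N-2$ with bounded coefficients. Prescribe instead $x_N(t)=\chi(t/T)\pi(t)$, where $\chi$ is smooth, equals $1$ near $0$ and equals $0$ near $1$. Then $w=x_N^{(N-1)}$ and $z=x_N^{(N)}$ are $O(1/T)$. An absolute $T$ suffices, so (ii) holds whenever all the $\beta_j$ are large.

In (i), $\dot x_2=w$ gives $x_2(t)\le C_0+15-t$ for $t\le\ell+5$. In this range, $x_2\le-10$ from the time $t_0=C_0+25$ on. Choose $\beta_3-1$ larger than the absolute bound on $|x_3|$ over $[0,t_0]$ that follows from $|w|\le2$.

Then $x_3$ can leave $[1-\beta_3,\beta_3-1]$ only through the lower endpoint, and only with $x_2\le-10$. During the next unit of time we would have $x_2\le-8$. The trajectory could not end in that time, and it would leave $\mathcal R$. Hence $x_3$ stays in the interval.

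Since $\dot x_3\le-10$ after $t_0$, all times under consideration are at most $t_0+\beta_3/5$. This bounds the other coordinates, and we choose the remaining $\beta_j$ accordingly. ∎

A *window* is a finite union of open rational polyhedra in $\Xi$. The next result builds a stack of disjoint plates that keeps $z$ high unless $\xi$ lies in a given window.

**Lemma VI.6** *(Screens):* Let $\mathcal W$ be a window, and let $w_0<w_1$ and $1/2\le z_0<z_1$ be rational. One can compute finitely many pairwise disjoint rational polytopes in $[z_0,z_1]\times[w_0,w_1]\times\mathcal B$ with the following properties.

(i) Suppose a trajectory in $\mathcal R$ avoids them and keeps $\bar x\in\mathcal B$. If at some time $w=w_0$, $z>z_1$ and $\xi\notin\mathcal W$, then $z>z_0$ from that time until $w$ passes $w_1$.

(ii) If $w=w_0$ and $\xi\in\mathcal W$, then a neighborhood of $(w,\bar x)$ misses the projections of all the polytopes along the $z$ axis.

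*Proof.* By Lemma VI.2(i), the set of $\bar x$ for which $\xi\notin\mathcal W$ at $w=w_0$ is a computable finite union of closed rational polyhedra. Write the $l$-th one as $\{f_{lk}(\bar x)\le0\text{ for all }k\}$. Choose disjoint closed rational intervals $I_l\subset[z_0,z_1]$ of positive length. Choose a rational $\Lambda$ at least twice the maximum over $\mathcal R$ of every $|\dot f_{lk}|$. These derivatives do not involve $u$. The $l$-th polytope is

$$\{z\in I_l,\ \ w_0\le w\le w_1,\ \ \bar x\in\mathcal B,\ \ f_{lk}(\bar x)\le\Lambda(w-w_0)\text{ for all }k\}.$$

The projections are closed, and at $w=w_0$ they contain only points with $\xi\notin\mathcal W$. This gives (ii).

In (i), the trajectory starts above some polytope $l$. While $z\ge1/2$, the coordinate $w$ increases and each $f_{lk}-\Lambda(w-w_0)$ is nonincreasing. So $(w,\bar x)$ stays in the projection of that polytope until $w$ passes $w_1$. During this time $z$ cannot reach $I_l$ without a collision. ∎

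### D. Encoding the Machine

Encode the configuration with instruction $\iota$ and counters $n_1,n_2$ as

$$c=(1,\iota,2^{-n_1},2^{-n_2}).$$

Then $|c|\le Q$. Let $c_1$ encode the initial configuration. Each branch of each instruction $\iota$ gives a *rule* $(\mathcal G,D)$, as follows.

- The open cone $\mathcal G\subset\mathbb R^4$ is defined by $|v_2-\iota v_1|<v_1/2$. For a test of counter $i$, add $v_{2+i}>3v_1/4$ on the zero branch and $v_{2+i}<3v_1/4$ on the other.
- For a nonhalting instruction with successor $\iota'$, the matrix $D$ keeps $v_1$ and replaces $v_2$ by $\iota'v_1$. It multiplies each of $v_3,v_4$ by $1$, $1/2$ or $2$, as the instruction requires.
- For a halting instruction, $D=-I$.

The cones are pairwise disjoint, and $|Dv|\le Q|v|$. If $(\mathcal G,D)$ is the rule that applies to $c$, the defining inequalities give

$$s>0,\quad |v-sc|\le s/(8Q)\quad\Longrightarrow\quad v\in\mathcal G. \tag{9}$$

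Fix the parameters

$$\delta=\frac1{32Q},\qquad\Theta=8QC_{\rm w},\qquad K=3QC_{\rm w}\Theta,\qquad H=C_{\rm s}K^2,\qquad\varepsilon=\frac{\delta}{16H}.$$

Call $\xi$ *ready* if it is intact and $4b<g<\delta|\sigma|$. Denote the registers of $S\xi$ by primes. The window $\mathcal W_{\rm test}$ consists of those $\xi$ for which $S\xi$ is ready and one of the following holds:

- **Start:** $\sigma'>0$ and $|v'-\sigma'c_1|<g'$.
- **Step:** $\xi$ is intact and, for some rule $(\mathcal G,D)$,
$$v\in\mathcal G,\qquad |v'-\Theta Dv|<g'/4,\qquad g'>4Q\Theta g.$$

The window $\mathcal W_{\rm exit}$ consists of the intact $\xi$ with $\sigma<0$.

The obstacles are the following polytopes, together with their images under $x\mapsto-x$:

- the *wedge*, which is the product of $\mathcal B$ with the triangle with vertices $(w,z)=(-1,0),(-1,7/8),(-1/2,7/8)$;
- the *exit screen*, given by Lemma VI.6 for $\mathcal W_{\rm exit}$, with $w\in[-1/2,1]$ and $z\in[3/4,13/16]$;
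- the *test screen*, given by Lemma VI.6 for $\mathcal W_{\rm test}$, with $w\in[1,9/5]$ and $z\in[1/2,5/8]$.

The six corresponding regions of the $(w,z)$ plane are pairwise disjoint. They satisfy $|z|\le7/8$ and $|4w-z|<7$, and they miss the square $|w|,|z|<1/2$. So the obstacles are pairwise disjoint, lie in $\Omega$ and miss $\mathcal X_{\rm goal}$. They are rational and computable from the machine.

Finally, let $x_{\rm init}$ be the state with $z=15/16$, $w=-1$ and $\xi=0$. It lies in $\mathcal F$ and does not depend on the machine.

### E. Proof of Theorem VI.1

By Proposition IV.1, it suffices to prove the statements about trajectories.

**The machine halts.** Let $c_1,\dots,c_T$ be its run, and put $c_{T+1}=-c_T$. We first construct a linear model of the motion. Set $g_k=\theta(8Q\Theta)^k$, with $\theta>0$ so small that $g_k<\delta\Theta^k$ for $1\le k\le T+1$. Starting from $\xi_0=0$, Lemma VI.3 gives, for $0\le k\le T$,

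$$\xi_k^+=\xi_k+\sum_ia_{ki}\lambda_i,\qquad\xi_{k+1}=S\xi_k^+,\qquad \operatorname{reg}\xi_{k+1}=\big(g_{k+1}/8,\ g_{k+1},\ \Theta^{k+1}c_{k+1}\big).$$

Since $\Theta\ge2C_{\rm w}$, induction yields

$$\|\xi_k^+\|,\ \|\xi_{k+1}\|\le2QC_{\rm w}\Theta^{k+1}<K\Theta^k.$$

Apart from the bounds involving $\varepsilon$, all inequalities defining the windows are strict and homogeneous. Those for Start hold at $\xi_0^+$, those for Step hold at $\xi_1^+,\dots,\xi_T^+$, and those for $\mathcal W_{\rm exit}$ hold at $\xi_{T+1}$. Therefore, for sufficiently small $s>0$,

$$s\xi_k^++O(s^2)\in\mathcal W_{\rm test}\quad(0\le k\le T),\qquad s\xi_{T+1}+O(s^2)\in\mathcal W_{\rm exit}. \tag{10}$$

We now build a trajectory in half laps $k=0,\dots,T+1$. Each starts at $w=-1$. When $w$ reaches $1$, we apply the symmetry $x\mapsto-x$ to describe the next one. We show inductively that half lap $k$ starts with $\xi=s\xi_k+O(s^2)$.

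In half lap $0$, raise $z$ to $1-s^2$ in time $s^2$. Every later half lap starts with $z=-(1-s^2)$. Hold this value for a time $\eta\le s^2$, and then raise $z$ linearly to $1-s^2$ in a further time $\eta$. After the initial instant, $w<-1$ during this maneuver. The only obstacles there belong to the reflected test screen. By (10) and Lemma VI.6(ii), they are avoided if $\eta$ is small.

For the rest of the half lap keep $z=1-s^2$, except for eight pulses when $k\le T$. When $w$ reaches $-\tau_i$, subtract from $z$ a triangular pulse of height $1/32$ and area $sa_{ki}$, omitting it if $a_{ki}=0$. The state has $z>7/8$, so it is above every obstacle. By (6), $\xi$ stays $O(s)$, and the state remains in $\Omega$ by Lemma VI.5(ii). Each pulse lasts a time $O(s)$, so (6) also gives $\xi=s\xi_k^++O(s^2)$ at $w=1$. Lemma VI.2(iii) completes the induction.

In half lap $T+1$, the trajectory reaches $w=-1/2$ with $\xi\in\mathcal W_{\rm exit}$, by (10). Lower $z$ to zero quickly. This avoids the wedge, because $w>-1/2$, and avoids the exit screen by Lemma VI.6(ii). Lemma VI.5(ii) then leads to the origin without collisions.

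**The machine does not halt.** Suppose that a collision-free trajectory from $x_{\rm init}$ ends in $\mathcal X_{\rm goal}$. Call a state *faithful* if it equals $x_{\rm init}$, or if $w=-1$, $z<0$, $\xi$ is ready, $\sigma>0$, and

$$|v-sc|\le g+3H\sigma^2 \tag{11}$$

for some $s>0$ and some configuration $c$ in the run of the machine.

We claim that, from a faithful state, the trajectory reaches $w=1$ before it meets $\mathcal X_{\rm goal}$, and does so at the negative of a faithful state. The problem is symmetric and each such half lap takes at least two units of time. The claim therefore gives a contradiction.

Reset time to zero at the faithful state. Registers written without an argument refer to this state.

*Confinement.* If the state is $x_{\rm init}$, let $\ell=0$. Otherwise $w$ first falls below $-1$, and we let $\ell$ be its first return time to $-1$. This time exists because the trajectory reaches the goal. By Lemma VI.5(i), $\bar x\in\mathcal B$ up to time $\ell+5$.

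At time $\ell$ we have $z=\dot w\ge0$. Avoiding the wedge forces $z>7/8$ at that time and until $w=-1/2$.

At $w=-1/2$, the deviation is not in $\mathcal W_{\rm exit}$. Indeed, suppose it is intact. Lemma VI.4 shows that its scale is at least $\sigma-b-H\sigma^2$, which is nonnegative. So Lemma VI.6(i) applies and gives $z>3/4$ up to the time $t$ at which $w=1$. In particular, the goal is not met on $[0,t]$.

If $\xi(t)\notin\mathcal W_{\rm test}$, the test screen keeps $z>1/2$ until $w=9/5$, contradicting (8). All these events occur before time $\ell+8/3+8/5<\ell+5$, so the condition $\bar x\in\mathcal B$ holds where we used it. Hence $\xi(t)\in\mathcal W_{\rm test}$.

*Propagation.* By Lemma VI.2(iii), the deviation of $-x(t)$ is $S\xi(t)$, which is ready. If Start holds, then $-x(t)$ is faithful with $c=c_1$ and $s=\sigma'$.

Suppose that Step holds. Then $\xi(t)$ is intact. Where $w>0$ we have $d/z\le1/3$, so

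$$\int_0^td\,\max\{w,0\}\le\frac13\int_0^1w\,\mathrm dw=\frac16,$$

and Lemma VI.4 applies. The starting state cannot be $x_{\rm init}$, since the lemma would then give $\sigma(t)=0$. So (11) holds, and each register changes by at most $g/4+H\sigma^2$. This gives

$$|v(t)-sc|\le\tfrac54g+4H\sigma^2,\qquad g(t)\ge\tfrac34g-H\sigma^2,\qquad\sigma(t)\ge\tfrac34\sigma. \tag{12}$$

Recall that $g<\delta\sigma$ and $H\sigma<\delta/16$. The first coordinate of (11) gives $s\ge\sigma/2$. Hence

$$|v(t)-sc|\le\tfrac32\delta\sigma\le3\delta s<s/(8Q).$$

By (9) and the disjointness of the cones, the rule in Step is the one that applies to $c$. It is not a halting rule, so $Dc$ is the next configuration of the run.

The first coordinate of the Step inequality gives $\sigma'+g'/4>\Theta\sigma(t)$. Since $g'<\delta|\sigma'|$, this implies $\sigma'\ge\Theta\sigma/2>0$. Finally, (12) gives $|v(t)-sc|\le\frac53g(t)+6H\sigma^2$. Therefore

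$$
\begin{aligned}
|v'-\Theta s\,Dc|&\le\tfrac14g'+Q\Theta\big(\tfrac53g(t)+6H\sigma^2\big)\\
&\le\tfrac14g'+\tfrac5{12}g'+\frac{24Q}{\Theta}H\sigma'^2\ \le\ g'+3H\sigma'^2 .
\end{aligned}
$$

This is (11) for $-x(t)$, with scale $\Theta s$ and configuration $Dc$. The claim and the theorem follow. ∎

### F. Consequences for Motion Planners

By a *planner* we mean a Turing machine, possibly using random bits, that reports success only when a collision-free trajectory to $\mathcal X_{\rm goal}$ exists.

**Corollary VI.7** *(No Computable Rate of Completeness):* Fix the system, workspace, initial state and goal of Theorem VI.1. For every planner and every computable function $\varphi$, there is a family of pairwise disjoint rational polytopic obstacles, of some bit size $L$, with two properties. A compatible path to the origin exists, and the planner succeeds within $\varphi(L)$ steps with probability zero.

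*Proof.* Otherwise, one could decide whether a machine halts by constructing its obstacles and running the planner for $\varphi(L)$ steps on every string of $\varphi(L)$ random bits. ∎

**Remark VI.8** *(Eventual Success Remains Possible):* For a chain of integrators, piecewise constant inputs with rational values and switching times produce polynomial arcs. These can be checked exactly against rational polytopes. Enumerating such inputs finds a collision-free trajectory to the interior of the goal ball whenever one exists. Guarantees of eventual success are thus attainable, but Corollary VI.7 shows that they cannot be given a computable rate in terms of the problem data. •

## VII. Conclusions

We have studied the existence of CLF-CBF compatible paths for controllable linear systems with unconstrained inputs, among disjoint compact convex obstacles inside a convex workspace. With general smooth CLFs, these paths exist exactly when collision-free trajectories do. Two inputs make existence independent of the obstacles. With one input, the obstacles can force the robot to carry out an arbitrary computation, and existence is undecidable in every dimension from 58 on. Questions left open include the smallest undecidable dimension, single-input planning between two equilibria, and the case in which every obstacle function is a globally valid CBF.
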